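# Random-walk conditional sequential Monte Carlo under strong temporal dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random-walk particle samplers of Finke and Thiery (2023) scatter $N$ particles around each of $T$ latent states in $\mathbb R^D$ and select one of the resulting $(N+1)^T$ paths. We ask how much this selection can achieve when the states are strongly dependent over time. We take the proposal scale to be the same at all times, and write $n=N+1$ and $\kappa$ for the largest eigenvalue of the smoothing covariance.

For log-concave potentials and non-expansive linear dynamics with Gaussian noise of covariance at most the identity, we prove that some linear function has integrated autocorrelation time at least $\kappa/\{26(n^{2/D}-1)\}-1$. This holds for every scale and every invariant selection rule.

For a standard Gaussian random walk observed in isotropic Gaussian noise of variance at least one, we find the exact order. Up to absolute constants, the worst autocorrelation time over linear functions of the optimally tuned embedded hidden Markov model sampler is $1+\kappa/s$. Here $s=n^{4/3}(\log n)^{-2/3}$ if $D=1$, $s=n(\log n)^{-2}$ if $D=2$, and $s=n^{2/D}-1$ if $D\ge3$. In the same model, scattering all particles along one random direction gives the order $D\{1+\kappa n^{-4/3}(\log n)^{2/3}\}$ in every dimension.

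*MSC2020 subject classifications:* Primary 65C05; secondary 65C40, 60J05, 60K37.

*Keywords and phrases:* embedded hidden Markov model; integrated autocorrelation time; particle Gibbs; planted directed polymer; state-space model.

## 1. Introduction

### 1.1. Summary

This work concerns the efficiency of particle-based Markov chain Monte Carlo (MCMC) methods for state-space models whose latent states decorrelate slowly. This happens when observations are weakly informative or when a diffusion is finely discretised. Samplers which update one state at a time are then slow (Pitt and Shephard, 1999), which is a main reason for updating whole paths.

Finke and Thiery (2023), hereafter FT, introduced two such path samplers for high-dimensional states: the *iterated random-walk conditional sequential Monte Carlo* (i-RW-CSMC) algorithm and the *random-walk embedded hidden Markov model* (RW-EHMM) algorithm. They proved that acceptance rates and expected squared jumping distances have positive limits as $D\to\infty$. In their simulations, however, the i-RW-CSMC algorithm did no better than a sweep of single-state updates. They suggested that its advantage lies in choosing the lengths of the updated blocks automatically (FT, Appendix E.2). Any such advantage should be most visible under strong temporal dependence.

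We quantify this advantage. Dependence is measured by the largest eigenvalue $\kappa$ of the smoothing covariance. In the random-walk model, $\kappa$ is of the order of the squared correlation length. In that model, $N$ particles can reduce the autocorrelation time to order $1+\kappa/s_D(N)$, and no selection rule can reduce it further in order. Table 1 gives $s_D(N)$.

**Table 1.** *Results for the random-walk model A2 below, with $n=N+1$ and an optimally chosen common proposal scale. Autocorrelation times refer to the worst linear function.*

| Dimension | $s_D(N)$ | Particles needed for a bounded autocorrelation time as $\kappa\to\infty$ |
|---|---|---|
| $D=1$ | $n^{4/3}(\log n)^{-2/3}$ | $n\asymp\kappa^{3/4}(\log\kappa)^{1/2}$ |
| $D=2$ | $n(\log n)^{-2}$ | $n\asymp\kappa(\log\kappa)^2$ |
| $D\ge3$ | $n^{2/D}-1$ | $n^{2/D}\asymp\kappa$ |

If $\log n\le D$, then $s_D(N)\asymp(\log n)/D$. In high dimensions, a search over $n^T$ paths therefore gains only a factor $\log n$, and the factor $\kappa$ remains.

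The first row of the table suggests a remedy. If all particles are scattered along one random direction, the one-dimensional rate applies in every dimension. In the random-walk model, about $\kappa^{3/4}$ particles then give an autocorrelation time of order $D$. For $D\ge\kappa$, the original algorithms need $e^{c\kappa}$ particles to achieve this.

### 1.2. Related work

Conditional sequential Monte Carlo is due to Andrieu, Doucet and Holenstein (2010), and embedded hidden Markov models to Neal (2003). The scattering step comes from Tjelmeland (2004), and its interpretation through auxiliary observations from Corenflos and Särkkä (2023).

Lee, Singh and Vihola (2020) and Karjalainen et al. (2023) bound the mixing time of backward sampling under a strong mixing assumption. They do not track the correlation length or treat local proposals. Corenflos (2026) and Finke et al. (2026) study improved selection and resampling rules. Our lower bounds cover any such change to the algorithms of FT which preserves the conditional law of the indices. They do not cover the model-informed proposals of Corenflos and Finke (2024).

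The closest lower bound is that of Pozza and Zanella (2024). For $M$ Gaussian random-walk proposals and a smooth, strongly log-concave target on $\mathbb R^p$, they bound the spectral gap by a multiple of the condition number times $(\log M+\log p)^2/p$. Formally inserting $M=n^T$ and $p=TD$ gives a bound which weakens as $T$ or $\kappa$ grows. Our results go further in three ways.

1. They are uniform in $T$ and become stronger as $\kappa$ grows.
2. They apply to non-reversible selection rules.
3. In the random-walk model, they are matched by upper bounds for all $N$, $T$ and $D$.

The factor $N(1+c\sigma^2)^{-D/2}$ in our first bound appears for a single accept–reject step in Pozza and Zanella (2024); see also Andrieu et al. (2024).

Our proofs view the current path as a random walk hidden among decoy points. This is a version of the *planted directed polymer* of Kim and Lamacraft (2024), who studied it on trees and, by numerical and heuristic means, in one dimension. Detection of hidden paths was analysed by Arias-Castro et al. (2008) and Chatterjee and Zeitouni (2018). We borrow three ideas from the literature on polymers:

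- a statistic which sums the environment over a tube (Lacoin, 2010);
- the link between free-energy increments and overlaps (Comets, Shiga and Yoshida, 2003);
- fractional moments of renewal sums (Derrida et al., 2009).

For two-dimensional lattice polymers, Berger and Lacoin (2017) found the sharp localisation scale using multilinear statistics of high order. Their theorem does not cover our environment, and we use an entropy recursion instead.

### 1.3. Contributions and structure

**Section 2** recalls the algorithms and reduces their efficiency to a conditional variance.

**Section 3** gives the lower bounds.

- Proposition 3.1 treats log-concave models with linear-Gaussian dynamics in any dimension.
- Proposition 3.3 sharpens this for the random-walk model in dimensions one and two.

**Section 4** gives the upper bounds, both for the random-walk model.

- Proposition 4.1 shows that the RW-EHMM algorithm attains the lower bounds.
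- Proposition 4.2 gives the exact order when particles are scattered in a random subspace.

All proofs not given in the text are in the appendix.

### 1.4. Notation and conventions

We write $n:=N+1\ge2$, $[T]:=\{1,\dots,T\}$ and $[N]_0:=\{0,\dots,N\}$, and define $s_D(N)$ by Table 1. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. The restriction of a path $x$ to a set of times $I$ is $x_I$. We set $x_0:=0$ and $(\nabla x)_t:=x_t-x_{t-1}$. Linear functions are written $f_a(x):=a\cdot x$.

The symbols $c$ and $C$ denote positive *absolute* constants which may change between occurrences, and $u\asymp v$ means $cv\le u\le Cv$.

## 2. Existing methodology: random-walk particle samplers

### 2.1. Feynman–Kac model

The target density on $(\mathbb R^D)^T$ is
$$\pi_T(x)\propto\prod_{t=1}^T m_t(x_{t-1},x_t)\,G_t(x_t).$$
Let $\Sigma$ be its covariance matrix and $\kappa:=\|\Sigma\|$. We use two assumptions, the second being a special case of the first.

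**A1** Each $G_t$ is positive and log-concave, and $m_t(x,\cdot)$ is the density of $\mathrm N(\Phi_tx+\mu_t,\Xi_t)$, where $\|\Phi_t\|\le1$ and $0\prec\Xi_t\preceq\mathrm I_D$.

**A2** $m_t(x,\cdot)$ is the density of $\mathrm N(x,\mathrm I_D)$, and $G_t(x)=\exp\{-|y_t-x|^2/(2L^2)\}$ for some $L\in[1,\infty]$ and arbitrary $y_t\in\mathbb R^D$.

**Example** (the models in FT). The stochastic volatility model in FT satisfies A1 after a rescaling of the state. Their Gaussian example is A2 with $L=1$.

Under A2, the $D$ spatial coordinates are independent. Each has the precision matrix $Q$ given by
$$v^\top Qv=|\nabla v|^2+L^{-2}|v|^2 .$$
Hence $1/3\le\kappa\le L^2$ and $\kappa\asymp\min(L,T)^2$. We also write $Q$ for $Q\otimes\mathrm I_D$.

### 2.2. Description of the algorithms

Fix $\sigma>0$ and let $q$ be the density of $\mathrm N(0,\sigma^2\mathrm I_D)$. In the notation of FT, $\sigma^2=\ell_t/(2D)$. For particles $Z=(Z_t^i)$ and $j\in[N]_0^T$, write $Z^j:=(Z_t^{j_t})_{t\in[T]}$, and define a law on index paths by $\xi_Z(j)\propto\pi_T(Z^j)$.

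**Algorithm 1** (scatter and select). Given the current path $X$:

1. Independently for $t\in[T]$, draw $J_t$ uniformly from $[N]_0$ and $U_t\sim q(\cdot-X_t)$. Set $Z_t^{J_t}:=X_t$ and draw $Z_t^i\sim q(\cdot-U_t)$ independently for $i\ne J_t$. Write $O:=(U,Z)$.
2. Draw $K\sim R_O(J,\cdot)$, where $R_O$ is a $\xi_Z$-invariant Markov kernel on $[N]_0^T$.
3. Return $X':=Z^K$.

We call $R$ the *selection rule* and denote the induced kernel by $P$. If $X\sim\pi_T$, as we assume from now on, then $(O,J)$ has density
$$n^{-T}\pi_T(z^j)\prod_{t,i}q(z_t^i-u_t).\tag{1}$$
Thus $J$ has law $\xi_Z$ given $O$, and $P$ leaves $\pi_T$ invariant.

**Example** (selection rules). The choice $R_O(j,\cdot)=\xi_Z$ is the RW-EHMM algorithm, whose kernel we denote by $P^\star_\sigma$. The i-RW-CSMC algorithm, with or without backward sampling, is another choice (FT, Propositions 4.1 and 4.2). So is the single-state sampler in their Appendix E.2.

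### 2.3. Efficiency criterion

For a stationary chain $(X[l])_{l\ge0}$ with kernel $P$, define the *integrated autocorrelation time*
$$\tau(P,f):=\liminf_{\beta\uparrow1}\Big\{1+2\sum_{l\ge1}\beta^l\operatorname{corr}\big(f(X[0]),f(X[l])\big)\Big\},\qquad\tau(P):=\sup_{a\ne0}\tau(P,f_a).$$
This is the usual quantity whenever the series converges at $\beta=1$. The operator $P_\sigma^\star$ is positive, so $\tau(P^\star_\sigma)\ge1$. Its Dirichlet form is
$$\mathcal E(g):=\mathbb E\operatorname{var}(g(X)\mid O).$$
The next lemma, proved in Appendix A, shows that $\mathcal E$ governs every selection rule.

**Lemma 2.1.** *Let $f\in L^2(\pi_T)$ be non-constant.*

1. *For any selection rule with $\tau(P,f)<\infty$ and any $g\in L^2(\pi_T)$,*
$$\operatorname{cov}(f,g)^2\le\{1+\tau(P,f)\}\operatorname{var}(f)\,\mathcal E(g).$$
2. *If $\operatorname{cov}(f,g)^2\le A\operatorname{var}(f)\,\mathcal E(g)$ for all $g\in L^2(\pi_T)$, then $1+\tau(P_\sigma^\star,f)\le2A$.*

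Suppose that $\mathcal E(f_a)\le s|a|^2$ for all $a$. Taking $g=f_{\Sigma a}$ in Part 1 gives
$$1+\tau(P,f_a)\ge\frac{|\Sigma a|^2}{s\,a^\top\Sigma a},\qquad\text{and hence}\qquad1+\tau(P)\ge\frac\kappa s.\tag{2}$$

## 3. Lower bounds

### 3.1. Log-concave models

Our first main result is proved in Appendix B.1.

**Proposition 3.1** (limit on the gain from particles). *Assume A1. For all $N,T,D\ge1$, $\sigma>0$ and $a$,*
$$\mathcal E(f_a)\le26\,(n^{2/D}-1)\,|a|^2 .$$
*Hence (2) holds with $s=26(n^{2/D}-1)$ for every selection rule.*

**Corollary 3.2.** *The following hold for every $\sigma$ and every selection rule.*

1. *Under A1 with $D\ge2$, $N\{1+\tau(P)\}\ge D\kappa/52$.*
2. *Under A2 with $L=\infty$ and $\log n\le D/2$, the coordinate $f(x)=x_{T,1}$ satisfies*
$$1+\tau(P,f)\ge\frac{DT^2}{312\log n}.$$

*Proof.* Part 1 follows from $n^{2/D}-1\le2N/D$. In Part 2, $a^\top\Sigma a=T$, $|\Sigma a|^2\ge T^3/3$ and $n^{2/D}-1\le4(\log n)/D$. ∎

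The model in Part 2 satisfies the assumptions of Corollary 3.5 in FT. Its limiting acceptance rates and jumping distances under the RW-EHMM algorithm are therefore bounded below uniformly in $T$. These guarantees alone thus cannot give a complexity of $O(D)$ uniformly in $T$, even for a one-dimensional marginal.

### 3.2. Dimensions one and two

For $D\le2$ there is a further obstruction. The next result is proved in Appendices B.2–B.4.

**Proposition 3.3** (sharp lower bound). *Assume A2. For all $N,T,D\ge1$, $\sigma>0$ and $a$, we have $\mathcal E(f_a)\le Cs_D(N)|a|^2$. Hence every selection rule satisfies*
$$1+\tau(P)\ge c\,\kappa/s_D(N).$$

The following heuristic explains the rates. The centres $U$ allow the path to move coherently over about $\sigma$ time steps, which would give $s\approx\sigma^2$. During that time, two free random walks come within unit distance of each other about $\sum_{t\le\sigma}t^{-D/2}$ times. On each occasion they use the same particle with probability about $\sigma^D/n$. The new path sticks to the old one once the product of these two numbers is large. For $D\le2$, a further factor $(\log n)^{D/2}$ comes from the rare times at which $X_t$ lies far in the tail of its own particle cloud.

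## 4. Upper bounds

### 4.1. The RW-EHMM algorithm attains the lower bound

The next result is proved in Appendices C.1 and C.2.

**Proposition 4.1** (optimal autocorrelation time). *Assume A2. For all $N,T,D\ge1$ there is a $\sigma$ such that, for all $a$ and all $g\in L^2(\pi_T)$,*
$$\operatorname{cov}(f_a,g)^2\le C\{1+\kappa/s_D(N)\}\operatorname{var}(f_a)\,\mathcal E(g).\tag{3}$$
*Together with Lemma 2.1 and Proposition 3.3, this gives*
$$\inf_{\sigma>0}\tau(P^\star_\sigma)\asymp1+\frac{\kappa}{s_D(N)} .$$

For $N=1$ the right-hand side is of order $D\kappa$. By Corollary 3.2, if $D\ge2$ and each iteration is charged $N$ likelihood evaluations, then $N=1$ is already optimal up to an absolute constant.

### 4.2. Scattering in a random subspace

For $d\in[D]$, modify the RW-EHMM algorithm as follows. At each iteration, draw a uniformly random $d$-dimensional subspace of $\mathbb R^D$, *the same for all $t$*, with orthogonal projection $\Pi$. Then replace $q$ by $\mathrm N(0,\sigma^2\Pi)$ in Step 1.

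Call the resulting kernel $P^\star_{\sigma,d}$. It is valid for any target, because it applies the RW-EHMM algorithm to the conditional law of the projected path given its orthogonal complement. It uses no gradients. For $T=1$, collinear proposals go back to Liu, Liang and Wong (2000) and were analysed by Bédard, Douc and Moulines (2012).

**Proposition 4.2** (subspace scattering). *Assume A2. For all $N,T,D\ge1$ and $d\in[D]$,*
$$\inf_{\sigma>0}\tau(P^\star_{\sigma,d})\asymp\frac Dd\Big\{1+\frac{\kappa}{s_d(N)}\Big\}.$$

The proof is in Appendix C.3.

**Remark 4.3.** Let $\kappa\ge2$, $d=1$ and $n\asymp\kappa^{3/4}(\log\kappa)^{1/2}$. Then the autocorrelation time is of order $D$. Each $G_t$ is evaluated $O(D\kappa^{3/4}(\log\kappa)^{1/2})$ times per effective sample, which for large $\kappa$ is below the barrier $D\kappa$ of Corollary 3.2. However, each iteration also evaluates each $m_t$ about $n^2$ times. The gain is therefore relevant when the potentials dominate the cost or when the particles are processed in parallel.

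## 5. Conclusion

*Comparison with classical MCMC algorithms.* Under A1, the samplers of FT remain slow in proportion to $\kappa$ for any fixed number of particles, as single-state samplers do. Better resampling or backward sampling cannot change this, because the limitation lies in the scattering step. Under A2, a change to that step makes the gain from particles polynomial rather than logarithmic in high dimensions, until the autocorrelation time reaches order $D$.

*Limitations.* All results use one scale $\sigma$ for all times. The upper bounds concern linear functions under A2 and are not bounds on the spectral gap. They are proved for exact selection from $\xi_Z$, and we do not claim that the i-RW-CSMC algorithm attains them.

*Extensions.* It would be interesting to find the exact order for the i-RW-CSMC algorithm itself, and to extend Proposition 4.2 to non-Gaussian potentials.

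## Appendix A: Details for Section 2

*Proof (of Lemma 2.1).* Centre $f$ and put $h:=(\mathrm I-\beta P)^{-1}f$. With inner products in $L^2(\pi_T)$,
$$1+\tau(P,f)=\liminf_{\beta\uparrow1}\frac{2\langle f,h\rangle}{\operatorname{var}(f)},\qquad\langle f,h\rangle=(1-\beta)\|h\|^2+\beta\langle h,(\mathrm I-P)h\rangle .$$
Both terms in the last expression are non-negative.

Given $O$, the paths $X$ and $X'$ have the same law. Hence
$$\langle g,(\mathrm I-P)h\rangle=\mathbb E\big[\{g(X)-\mathbb E[g(X)\mid O]\}\{h(X)-h(X')\}\big].$$
Also $\mathbb E\{h(X)-h(X')\}^2=2\langle h,(\mathrm I-P)h\rangle$. Since $f=(1-\beta)h+\beta(\mathrm I-P)h$, the Cauchy–Schwarz inequality gives
$$|\langle f,g\rangle|\le\|g\|\{(1-\beta)\langle f,h\rangle\}^{1/2}+\{2\mathcal E(g)\langle f,h\rangle\}^{1/2}.$$
Part 1 follows by letting $\beta\uparrow1$ along a sequence which realises the lower limit.

For $P=P^\star_\sigma$ we have $\langle h,(\mathrm I-P)h\rangle=\mathcal E(h)$. The hypothesis of Part 2 with $g=h$ then gives $\langle f,h\rangle\le A\operatorname{var}(f)/\beta$. ∎

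## Appendix B: Details for Section 3

### B.1. Proof of Proposition 3.1

Consider two index paths $J$ and $K$ on an interval of times, and put $\Delta:=Z^K-Z^J$. A time $t$ is a *contact* if $J_t=K_t$. An *excursion* is a maximal interval without contacts.

**Lemma B.1.** *Fix $Z$. Let $J$ and $K$ be independent draws from a law which is a product of nearest-neighbour factors. Then, for $s\le t$,*
$$\mathbb E[\Delta_s\Delta_t^\top;\ [s,t]\text{ contains a contact}]=0 .$$

*Proof.* Exchange $J$ and $K$ after the first contact in $[s,t]$. This involution preserves probabilities, fixes $\Delta_s$ and changes the sign of $\Delta_t$. ∎

**Lemma B.2.** *Assume A1 and let $\varrho:=N(1+\sigma^2/2)^{-D/2}$. Then*
$$\mathcal E(f_a)\le|a|^2\min\Big\{\sigma^2,\ \sum_{k\ge1}k\varrho^k\min(\sigma^2,2k^2)\Big\}.$$

*Proof.* The first bound is $\mathcal E(f_a)\le\mathbb E\{a\cdot(X-U)\}^2$. For the second, draw $K\sim\xi_Z$ independently of $J$ given $O$. By Lemma B.1,
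$$2\mathcal E(f_a)=\sum_I\mathbb E[(a_I\cdot\Delta_I)^2;\ I\text{ is an excursion}].$$

Condition on $J$. Fix an interval $I$ of length $k$ and one of the $N^k$ index paths $j_I$ which avoid $J$ on $I$. Let $\zeta_t:=Z_t^{j_t}-X_t$ for $t\in I$ and $\zeta_t:=0$ otherwise. Then $\zeta_I\sim\mathrm N(0,2\sigma^2\mathrm I)$ is independent of $X$.

Given $(O,J)$, consider the event that $K_I=j_I$ and the neighbours of $I$ in $[T]$ are contacts. Its probability is $\pi_T(X+\zeta)/\pi_T(X)$ times that of the same event with $J_I$ in place of $j_I$. It is thus bounded both by this ratio and by one, and so by the square root of the ratio.

Define $(\mathsf Bx)_t:=x_t-\Phi_tx_{t-1}$. By A1, the function $-\log\pi_T(x)-|\mathsf Bx|^2/2$ is convex. Hence
$$\int\{\pi_T(x)\pi_T(x+\zeta)\}^{1/2}dx\le e^{-|\mathsf B\zeta|^2/8}\int\pi_T(x+\zeta/2)\,dx\le e^{-|\mathsf B_I\zeta_I|^2/8},$$
where $\mathsf B_I$ is the principal submatrix of $\mathsf B$ on $I$. A Gaussian integral gives
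$$\mathbb E\big[(a_I\cdot\zeta_I)^2e^{-|\mathsf B_I\zeta_I|^2/8}\big]=\det\Big(\mathrm I+\frac{\sigma^2}2\mathsf B_I^\top\mathsf B_I\Big)^{-1/2}\,a_I^\top\Big(\frac{\mathrm I}{2\sigma^2}+\frac{\mathsf B_I^\top\mathsf B_I}4\Big)^{-1}a_I .$$

The matrix $\mathrm I-\mathsf B_I$ has norm at most one and its $k$th power vanishes. So $\det\mathsf B_I=1$ and $\|\mathsf B_I^{-1}\|\le k$. By Minkowski's determinant inequality, the last display is at most
$$(1+\sigma^2/2)^{-kD/2}\min(2\sigma^2,4k^2)\,|a_I|^2 .$$
Now sum over $j_I$ and $I$, noting that each time lies in at most $k$ intervals of length $k$. ∎

*Proof (of Proposition 3.1).* Put $\bar s:=n^{2/D}-1$ and $\sigma_0^2:=2\{(2N)^{2/D}-1\}$. Then
$$\sigma_0^2=2\{2^{2/D}(N^{2/D}-1)+2^{2/D}-1\}\le10\bar s ,$$
which settles the case $\sigma\le\sigma_0$. If $\sigma\ge\sigma_0$, then $\varrho\le1/2$, and Lemma B.2 gives
$$\mathcal E(f_a)\le\min(4\sigma^2\varrho,\,52)\,|a|^2 .\tag{4}$$
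This suffices for $D=1$, where $\bar s\ge3$.

For $D\ge2$, write $1+\sigma^2/2=y(1+\sigma_0^2/2)$ with $y\ge1$. By Bernoulli's inequality,
$$\sigma^2\varrho=(y\sigma_0^2/2+y-1)\,y^{-D/2}\le\sigma_0^2/2+2/D\le6.5\,\bar s ,$$
where we used $\bar s\ge(2/D)\log2$. ∎

### B.2. Proof of Proposition 3.3

By Proposition 3.1, we may assume $D\le2$. By translation, we may assume that $\pi_T$ is centred. Put
$$h:=s_D(N)^{1/2}\ge1,\qquad\lambda:=\sigma/h,\qquad r:=\lceil h/\lambda\rceil=\lceil\sigma/\lambda^2\rceil,$$
and let $\lambda_0$ be a large absolute constant.

The required bound $\mathcal E(f_a)\le Ch^2|a|^2$ follows from Lemma B.2 if $\lambda\le\lambda_0$, from (4) if $\sigma\ge\sigma_0$, and from $\kappa\le L^2$ if $L\le h$. In the rest of Appendix B we may therefore assume
$$L>h,\qquad\lambda_0<\lambda\le\begin{cases}3(n\log n)^{1/3},&D=1,\\2\log n,&D=2.\end{cases}\tag{5}$$
Taking $\lambda_0$ large then forces $n$ to be large. In particular, $n^{1/4}\le r\le2h/\lambda$.

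Let $\bar X:=\mathbb E[X\mid U]$ and $V:=X-\bar X$. The process $V$ is independent of $U$. Its spatial coordinates are independent Gaussian Markov chains with precision matrix $Q':=Q+\sigma^{-2}\mathrm I$. Each coordinate satisfies
$$\operatorname{var}(V_t)\le\sigma,\qquad\operatorname{cov}(\nabla V)\preceq\mathrm I,\qquad|\operatorname{corr}(V_s,V_t)|\le e^{-c|t-s|/\sigma}.\tag{6}$$
The first bound holds because $v_t^2\le2|\nabla v||v|\le\sigma v^\top Q'v$, and the second because $v^\top Q'v\ge|\nabla v|^2$. For the third, define $\gamma\ge c/\sigma$ by $2\cosh\gamma=2+\sigma^{-2}+L^{-2}$. For $s<t$, the squared correlation is the product of the two regression coefficients, namely
$$\frac{\sinh(\gamma s)}{\sinh(\gamma t)}\cdot\frac{\cosh\{\gamma(T+\frac12-t)\}}{\cosh\{\gamma(T+\frac12-s)\}}\le e^{-\gamma(t-s)}.$$

Let $\mathbb P_0$ be the law with no hidden path. Under $\mathbb P_0$, the centres $U$ keep their distribution and, given $U$, all particles $Z_t^i$ are independent with densities $q(\cdot-U_t)$. The next lemma is proved in Appendices B.3 and B.4.

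**Lemma B.3** (the hidden path is detectable). *Assume (5) with $\lambda_0$ large enough. For every interval $I\subseteq[T]$ of length $r$, there is an event $\mathcal A$ determined by $(U,Z_I)$ such that*
$$\mathbb P(\mathcal A^c)+\mathbb P_0(\mathcal A)\le C\lambda^{-8}.$$

*Proof (of Proposition 3.3).* **Reduction to one block.** Split $[T]$ into consecutive blocks $B_1,B_2,\dots$ of length $\lceil\sigma\rceil$, the last possibly shorter. Set
$$e_i:=a_{B_i}\cdot\big(X_{B_i}-\mathbb E[X_{B_i}\mid U,Z_{B_i}]\big),$$
so that $\mathcal E(f_a)\le\mathbb E(\sum_ie_i)^2$.

Each $e_i$ is centred given $U$. Given $(X,U)$, the $e_i$ are independent, and the conditional mean of $e_i$ is a function of $(V_{B_i},U)$. The maximal correlation between functions of two jointly Gaussian vectors equals that between linear functions (Kolmogorov and Rozanov, 1960). By (6) and the Markov property, it follows that
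$$|\mathbb Ee_ie_j|\le Ce^{-c|i-j|}(\mathbb Ee_i^2\,\mathbb Ee_j^2)^{1/2}.$$
It therefore suffices to prove $\mathbb Ee_i^2\le Ch^2|a_B|^2$ for each block $B=B_i$.

**Reduction to contacts.** Given $(U,Z_B)$, the law of $J_B$ is a product of nearest-neighbour factors. Let $K_B$ be a conditionally independent copy of $J_B$. Then $2\mathbb Ee_i^2=\mathbb E(a_B\cdot\Delta_B)^2$, and $\mathbb E|\Delta_t|^4\le C\sigma^2$ by (6). Lemma B.1 and Hölder's inequality give
$$\mathbb Ee_i^2\le C\sigma\sum_{s\le t\text{ in }B}|a_s||a_t|\,\mathbb P(\text{no contact in }[s,t])^{1/2}\le C\sigma(r+\sigma p^{1/2})|a_B|^2 .\tag{7}$$
Here $p$ is the largest probability of having no contact in an interval $I\subseteq B$ of length $r$.

**Detection forces a contact.** Fix such an $I$. Let $\nu$ be the density of $X_I$ given $(U,Z_{B\setminus I})$, and define
$$\Lambda:=n^{-r}\sum_{j\in[N]_0^I}\frac{\nu(Z_I^j)}{\prod_{t\in I}q(Z_t^{j_t}-U_t)} .$$
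Given $(U,Z_{B\setminus I})$, this is the density of $Z_I$ relative to its law under $\mathbb P_0$ given $U$. Given $(U,Z_B)$, the law of $K_I$ is proportional to the summands.

Let $\Lambda^-$ be the part of the sum over those $j$ which avoid $J$ throughout $I$. Then $\mathbb E\Lambda^-=(N/n)^r\le1$. Hence
$$\begin{aligned}\mathbb P(\text{no contact in }I)=\mathbb E\frac{\Lambda^-}\Lambda&\le\mathbb P(\mathcal A^c)+\mathbb P(\mathcal A,\ \Lambda\le\lambda^4)+\lambda^{-4}\\&\le\mathbb P(\mathcal A^c)+\lambda^4\,\mathbb P_0(\mathcal A)+\lambda^{-4}.\end{aligned}$$
By Lemma B.3, $p\le C\lambda^{-4}$. So (7) is at most $C\sigma^2\lambda^{-2}|a_B|^2=Ch^2|a_B|^2$. ∎

### B.3. Proof of Lemma B.3 for $D=1$

**Tubes.** Let $w:=\lambda^{1/8}\sqrt r$, so that $w/\sigma\le2\sigma^{-1/2}\le n^{-1/4}$. For $y\in w\mathbb Z$ with $|y|\le\lambda\sqrt\sigma+w$, define *tube* $y$ by the windows
$$\mathcal W_{t,y}:=\bar X_t+y+[-2w,2w],\qquad t\in I.$$
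There are at most $C\lambda^2$ tubes.

Let $s:=\min I$. Some tube contains $X_I$ if $|V_s|\le\lambda\sqrt\sigma$ and $\max_{t\in I}|V_t-V_s|\le w$. By (6), Anderson's inequality and the maximal inequality for a Gaussian random walk, this fails with probability at most $4\exp(-\lambda^{1/4}/2)$.

**The test.** Put $p_{t,y}:=\int_{\mathcal W_{t,y}}q(z-U_t)\,dz\le1/2$ and
$$\omega_{t,y}:=\min\Big(1,\frac1{np_{t,y}}\Big),\qquad\Omega_y:=\sum_{t\in I}\omega_{t,y},\qquad S_y:=\sum_{t\in I}\omega_{t,y}\sum_{i=0}^N\big(\mathbb I\{Z_t^i\in\mathcal W_{t,y}\}-p_{t,y}\big).$$
Let $\mathcal A$ be the event that $\Omega_y\ge\lambda^{1/4}$ and $S_y\ge\Omega_y/4$ for some $y$.

Under $\mathbb P_0$ and given $U$, the terms of $S_y$ are independent, centred and bounded by one. Their total variance is at most $\Omega_y$. Bernstein's inequality gives $\mathbb P_0(\mathcal A)\le C\lambda^2\exp(-c\lambda^{1/4})$.

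Under $\mathbb P$, condition on $(X,U,J)$ and suppose that tube $y$ contains $X_I$. Then $S_y$ has mean $\sum_t\omega_{t,y}(1-p_{t,y})\ge\Omega_y/2$, and the same variance bound holds. So $S_y<\Omega_y/4$ has conditional probability at most $e^{-c\Omega_y}$.

**The size of $\Omega_y$.** It remains to bound $\Omega_y$ from below for a tube containing $X_I$. Let $\varphi$ be the standard normal density. The variables $\eta_t:=(U_t-X_t)/\sigma$ are independent with density $\varphi$. Put
$$\beta:=\frac{\sigma}{nw},\qquad\zeta_t:=\frac{\beta}{\varphi(\eta_t)}\,\mathbb I\big\{|\eta_t|\le\tfrac12\sqrt{\log n}\big\}.$$
By (5), and for large $n$,
$$\beta\le\lambda^{11/8}h^{1/2}/n\le n^{-1/6}\le\varphi\big(\tfrac12\sqrt{\log n}\big),$$
so $\zeta_t\in[0,1]$.

If $X_t\in\mathcal W_{t,y}$, then $p_{t,y}\le(4w/\sigma)\varphi(\eta_t)e^{4w|\eta_t|/\sigma}$. Hence $\omega_{t,y}\ge c\zeta_t$. Since $h^3=n^2/\log n$,
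$$\sum_{t\in I}\mathbb E\zeta_t=r\beta\sqrt{\log n}\ge\lambda^{3/8}\,\frac{h^{3/2}\sqrt{\log n}}n=\lambda^{3/8}.$$
By the Chernoff bound, outside an event of probability $\exp(-\lambda^{3/8}/8)$, every tube containing $X_I$ has $\Omega_y\ge c\lambda^{3/8}\ge\lambda^{1/4}$. All the error probabilities above are at most $C\lambda^{-8}$. ∎

### B.4. Proof of Lemma B.3 for $D=2$

We first state two auxiliary results.

**Lemma B.4.** *Let $\Lambda$ be the average of $n$ independent copies of a variable $W\ge0$ with $\mathbb EW=1$. Then*
$$\mathbb E[\Lambda\log\Lambda]\ge c\,\mathbb E[W\min(1,W/n)]-C/n .$$

*Proof.* Differentiating twice in $x$ shows that
$$x\log x-x+1=\int_0^\infty\{e^{-ux}-e^{-u}+ue^{-u}(x-1)\}\,u^{-2}\,du .$$
Hence $\mathbb E[\Lambda\log\Lambda]=\int_0^\infty(\mathbb Ee^{-u\Lambda}-e^{-u})u^{-2}du$, and the integrand is non-negative.

Let $\chi(y):=e^{-y}-1+y$, which satisfies $\min(y,y^2)/3\le\chi(y)\le y^2/2$. For $u\in[1,2]$, convexity of the $n$th power gives
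$$\mathbb Ee^{-u\Lambda}-e^{-u}\ge ne^{-2}\big(\mathbb Ee^{-uW/n}-e^{-u/n}\big)=ne^{-2}\{\mathbb E\chi(uW/n)-\chi(u/n)\}.$$
Integrating over $[1,2]$ proves the claim. ∎

In the *free model*, $X$ is a standard Gaussian random walk in $\mathbb R^2$ started at $x$, and $O_t=(U_t,Z_t)$ is generated by Step 1 of Algorithm 1. Let $m=2^M$ be the largest power of two not exceeding $n^{1/32}$. Let $p^x$ and $g^x$ be the densities of $X_{1:m}$ and $U_{1:m}$ in this model. By (1),
$$\Lambda^x(O_{1:m}):=\frac{n^{-m}\sum_{j\in[N]_0^m}p^x(Z^j)}{g^x(U_{1:m})}$$
is the density of $Z_{1:m}$ given $U_{1:m}$, relative to $\prod_{t,i}q(z_t^i-U_t)$.

**Lemma B.5** (entropy recursion). *Assume (5) with $D=2$ and $\lambda_0$ large enough. In the free model, $\mathbb P(\Lambda^x\ge n^3)\ge c/m^2$.*

*Proof.* By translation, take $x=0$. Put $\varepsilon:=\sigma^2/n$, so that $\lambda_0^2/(\log n)^2\le\varepsilon\le4$. Write $\mathsf H$ for differential entropy and $\mathsf H_q$ for the entropy of $q$. Define $F(0):=0$ and
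$$F(t):=t(n+1)\mathsf H_q-\mathsf H(O_{1:t})+tn^{-1/4}.$$
Let $\nu_t$ be the density of $X_t$ given $O_{1:t-1}$. It is bounded by $1/(2\pi)$. Set
$$x_t:=\tfrac12\varepsilon\exp\{\mathbb E\log\nu_t(X_t)\}<1/e,\qquad\Psi(x):=x(1-\log x).$$

**Step 1: a concentrated filter makes $F$ grow.** We show that
$$F(t)-F(t-1)\ge c\,\Psi(x_t),\qquad t\le m .\tag{8}$$
The left-hand side equals
$$n^{-1/4}+\{\mathsf H_q-\mathsf H(U_t\mid O_{1:t-1})\}+\{n\mathsf H_q-\mathsf H(Z_t\mid U_t,O_{1:t-1})\}.$$
The first bracket is at least $\mathsf H_q-\mathsf H(U_t)\ge-t/\sigma^2$.

Each $Z_t^i-U_t$ has density $q$. The second bracket is therefore the expected Kullback–Leibler divergence of the conditional law of $Z_t$ from $\prod_iq(\cdot-U_t)$. With $g:=\nu_t*q$, the likelihood ratio is $n^{-1}\sum_i\nu_t(Z_t^i)/g(U_t)$. Put $b:=\nu_t(X_t)/n$. By Lemma B.4, the second bracket is at least
$$c\,\mathbb E\int q(u-X_t)\min\{1,b/g(u)\}\,du-C/n .$$

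The integral is at least $\int\min\{q(u),b\}\,du-2\|g-q(\cdot-X_t)\|_1$. Since $\|q(\cdot-x)-q(\cdot-x')\|_1\le|x-x'|/\sigma$, the norm has expectation at most $2\sqrt t/\sigma$. In polar coordinates,
$$\int\min\{q(u),b\}\,du=\Psi\big(\min\{1,2\pi\sigma^2b\}\big)\ge\Psi\big(\varepsilon\nu_t(X_t)/2\big).$$
The function $y\mapsto\Psi(e^y)$ is convex on $(-\infty,-1]$, so the right-hand side has expectation at least $\Psi(x_t)$. The error terms sum to at most $t/\sigma^2+C/n+C\sqrt t/\sigma\le n^{-1/4}$. This proves (8). In particular, $F$ is non-decreasing up to time $m$.

**Step 2: growth of $F$ concentrates the filter.** Let $t_1+t_2=t-1$. Subtract $X_t$ from every point in $O_{t_1+1:t-1}$ and reverse time. The result has the law of $O_{1:t_2}$. Hence
$$\mathsf H(O_{1:t-1}\mid X_t)\le\mathsf H(O_{1:t_1})+\mathsf H(O_{1:t_2}).$$
Computing the mutual information of $X_t$ and $O_{1:t-1}$ in two ways gives
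$$\mathbb E\log\nu_t(X_t)+\log(2\pi et)\ge F(t_1)+F(t_2)-F(t-1).\tag{9}$$

**Step 3: the recursion blows up.** Put $F_j:=F(2^j)$, and suppose that $F_M<5\log n$. Let $M/2\le j<M$. For $2^j<t\le2^{j+1}$, we can take $t_1,t_2\ge2^{j-1}$ in (9). This gives
$$x_t\ge c\,\varepsilon\,2^{-j}\exp(2F_{j-1}-F_{j+1}).$$
We have $\Psi(x)\ge cj\min(x,2^{-j/2})$ on $(0,1]$. Summing (8) therefore yields
$$F_{j+1}-F_j\ge cj\min\{\varepsilon\exp(2F_{j-1}-F_{j+1}),\ 2^{j/2}\}.$$
For large $n$ we have $cj2^{j/2}>5\log n$, so the minimum equals its first argument. Hence $u:=F_{j+1}-F_{j-1}$ satisfies $ue^u\ge\delta e^{F_{j-1}}$, where $\delta:=c\varepsilon M$ does not depend on $j$.

Put $z_j:=\delta e^{F_j}$. Since $ue^u\le e^{2u}-1$, we obtain
$$z_{j+1}\ge z_{j-1}\sqrt{1+z_{j-1}} .$$
This inequality can be applied at least $M/4-1$ times in succession. The starting value is at least $\delta\ge c\lambda_0^2/M$.

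While $z\le1$, each application lowers $1/z$ by at least $1/4$. For large $\lambda_0$, we thus reach $z>1$ within $M/8$ applications. The next application gives $z\ge\sqrt2$, and each further one multiplies $\log z$ by at least $3/2$. So $\log z_M\ge c(3/2)^{M/8}$. This contradicts $\log z_M\le CM$. We conclude that $F(m)\ge5\log n$.

**Step 4: from expectation to probability.** As $\mathsf H(U_{1:m})\ge m\mathsf H_q$,
$$\mathbb E\log\Lambda^0=mn\mathsf H_q-\mathsf H(Z_{1:m}\mid U_{1:m})\ge F(m)-mn^{-1/4}\ge4\log n .$$
Since $p^0\le1$, we have $\log\Lambda^0\le-\log g^0(U_{1:m})$. The latter is a constant of size at most $Cm\log n$ plus half a $\chi^2_{2m}$ variable. By the Cauchy–Schwarz inequality,
$$\log n\le\mathbb E[\log\Lambda^0;\ \Lambda^0\ge n^3]\le Cm(\log n)\,\mathbb P(\Lambda^0\ge n^3)^{1/2}.\qquad∎$$

*Proof (of Lemma B.3 for $D=2$).* Let $k:=\lfloor n^{3/32}\rfloor$ and $r':=km\le n^{1/8}$. The times $t_j:=\min I+jm$, for $0\le j\le k$, lie in $I$. Let $\mathcal A$ be the event that
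$$\Lambda^{Z^i_{t_j}}(O_{t_j+1:t_{j+1}})\ge n^3\qquad\text{for some }j<k\text{ and }i\in[N]_0 .$$
Under $\mathbb P_0$, each statistic has mean one. Hence $\mathbb P_0(\mathcal A)\le kn^{-2}\le1/n$.

Under $\mathbb P$, consider the $k$ statistics with $i=J_{t_j}$. They depend on $X$ only through its increments on $(t_0,t_k]$. If these increments were independent and standard normal, the statistics would be independent. By Lemma B.5, $\mathcal A$ would then fail with probability at most $\exp(-ck/m^2)\le\exp(-cn^{1/32})$.

It remains to compare the two laws of the increments. In each coordinate, their true covariance $\Gamma$ satisfies $\Gamma\preceq\mathrm I$. Given $b\in\mathbb R^{r'}$, let $v$ vanish up to time $t_0$, have increments $b$ on $(t_0,t_k]$, and then return linearly to zero in $\lceil h\rceil$ steps, truncated at $T$. Since $\max_tv_t^2\le r'|b|^2$ and $L>h$,
$$b^\top\Gamma b\ge\frac{|b|^4}{v^\top Qv}\ge\frac{|b|^2}{1+Cr'/h}.$$
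By Pinsker's inequality, the two laws differ in total variation by at most $C(r')^{3/2}/h\le n^{-1/4}$. As $\lambda\le2\log n$, all the errors are at most $C\lambda^{-8}$. ∎

## Appendix C: Details for Section 4

Throughout this appendix, A2 holds and $\pi_T$ is centred.

### C.1. A covariance inequality on one block

Let $b\le L$ be a positive integer and put $l:=4+\log b$. Let $B\subseteq[T]$ be an interval of length $k\le2b-1$. Let $Q_B$ be the principal submatrix of $Q$ on $B$, and put
$$\Gamma:=Q_B^{-1},\qquad\mu:=\mathrm N(0,\Gamma\otimes\mathrm I_D).$$
Comparison with a random walk gives $\Gamma_{tt}\le2b$ and $\|\Gamma\|\le\operatorname{tr}\Gamma\le4b^2$. Let $\mathcal E_B$ be the form $\mathcal E$ for the target $\mu$.

**Lemma C.1.** *There are absolute constants $C_0,C_1\ge1$ such that*
$$\operatorname{cov}_\mu(f_a,g)^2\le A\operatorname{var}_\mu(f_a)\,\mathcal E_B(g)$$
*for all $a$ and all $g\in L^2(\mu)$, in each of the following cases.*

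1. *$b=1$, $\sigma^2=\frac1{18}\min\{1,(\log n)/D\}$ and $A=C/\sigma^2$.*
2. *$\sigma=C_0b$ and $A=C$, provided that*
$$n\ge\begin{cases}C_1b^{3/2}l^{1/2},&D=1,\\C_1b^2l^2,&D=2,\\(C_1b)^D,&D\ge3.\end{cases}$$

*Proof.* **Step 1: comparison with an ideal sampler.** Let $X\sim\mu$ and let $U$ be as in Algorithm 1, with density $p$. Given $U$, let $\tilde X$ be an independent copy of $X$.

In $2\mathcal E_B(g)=\mathbb E\{g(Z^J)-g(Z^K)\}^2$, keep only the $(nN)^k$ pairs $(J,K)$ without contacts. By (1),
$$2\mathcal E_B(g)\ge\Big(\frac Nn\Big)^k\,\mathbb E\frac{\{g(X)-g(\tilde X)\}^2}{\Lambda},\qquad\Lambda:=\frac{n^{-k}\sum_j\mu(Z^j)}{p(U)} .$$
On the right-hand side, the cloud at time $t$ consists of $X_t$, $\tilde X_t$ and $N-1$ independent draws from $q(\cdot-U_t)$. In both cases $k\le N$, so $(N/n)^k\ge1/e$.

Group the terms of $\Lambda$ by the set $S$ of times at which they use $X_t$ or $\tilde X_t$. This gives
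$$\mathbb E[\Lambda\mid X,\tilde X,U]\le\mathcal M:=1+\sum_{\emptyset\ne S\subseteq B}\ \sum_{z\in\prod_{t\in S}\{X_t,\tilde X_t\}}\frac{\mu_S(z\mid U)}{\prod_{t\in S}n\,q(z_t-U_t)},$$
where $\mu_S(\cdot\mid U)$ is the density of $X_S$ given $U$. Put $\bar{\mathcal M}:=1/\mathbb E[1/\mathcal M\mid X,\tilde X]$. By Jensen's inequality, for every $\theta\in(0,1]$,
$$\mathcal E_B(g)\ge c\,\mathbb E\frac{\{g(X)-g(\tilde X)\}^2}{\bar{\mathcal M}},\qquad\bar{\mathcal M}^\theta\le\mathbb E[\mathcal M^\theta\mid X,\tilde X].\tag{10}$$

**Step 2: reduction to a moment bound.** Let $Y:=\{(\mathrm I+\Gamma/\sigma^2)a\}\cdot(X-\tilde X)$. Since $\mathbb E[\tilde X\mid X]=\Gamma(\Gamma+\sigma^2\mathrm I)^{-1}X$, we have $\mathbb E[Y\mid X]=f_a(X)$. By exchangeability of $X$ and $\tilde X$,
$$\operatorname{cov}_\mu(f_a,g)=\tfrac12\mathbb E[\{g(X)-g(\tilde X)\}Y],\qquad\mathbb EY^2\le2(1+\|\Gamma\|/\sigma^2)\operatorname{var}_\mu(f_a).$$
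The variable $Y$ is centred Gaussian. So (10) and two uses of the Cauchy–Schwarz inequality give the claim with
$$A=C(1+\|\Gamma\|/\sigma^2)(\mathbb E\bar{\mathcal M}^2)^{1/2}.$$
It remains to show that $\mathbb E\bar{\mathcal M}^2\le C$.

**Step 3: Case 1.** Here $\Gamma\in[1/3,1]$ is a scalar, and $\mathcal M=1+\{\mu(X)+\mu(\tilde X)\}/\{np(U)\}$. With $u:=\sigma^2/\Gamma\le3\sigma^2\le1/6$, a Gaussian integral gives
$$\mathbb E\frac{\mu(X)^2}{p(U)^2}=\Big\{\frac{(1+u)^3}{1-3u}\Big\}^{D/2}\le e^{4.5uD}\le n .$$
Hence $\mathbb E\bar{\mathcal M}^2\le\mathbb E\mathcal M^2\le C$.

**Step 4: a fractional moment in Case 2.** Relabel $B$ as $[k]$. For $S=\{t_1<t_2<\cdots\}$, put $t_0:=0$ and
$$d_i:=\min(t_i-t_{i-1},\ k+1-t_i)\le b.$$
The tent function $v$ of height one and half-width $d_i$ centred at $t_i$ satisfies
$$v^\top(Q_B+\sigma^{-2}\mathrm I)v\le2/d_i+2d_i/b^2\le4/d_i .$$
Thus, given $U$ and $X_{t_1},\dots,X_{t_{i-1}}$, each coordinate of $X_{t_i}$ has variance at least $d_i/4$. Bound each conditional density by its maximum. With $\varepsilon:=(2\sigma)^D/n$, this gives
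$$\frac{\mu_S(z\mid U)}{\prod_{t\in S}n\,q(z_t-U_t)}\le\prod_i\varepsilon\,d_i^{-D/2}\exp\frac{|z_{t_i}-U_{t_i}|^2}{2\sigma^2}.\tag{11}$$

Given $(X,\tilde X)$, the vector $U$ is Gaussian with some mean $\bar U$ and covariance at most $\sigma^2\mathrm I$. In an eigendirection of $\Gamma$ with eigenvalue $\gamma$, put $\alpha:=\gamma/(\gamma+\sigma^2)$. In that direction, $\bar U-X$ has variance $\sigma^2\alpha/(1+\alpha)\le\gamma$. Hence $\bar U-X$ and $\bar U-\tilde X$ are centred Gaussian with covariance at most $\Gamma\otimes\mathrm I_D$. Put
$$W_t:=\frac{|\bar U_t-X_t|^2+|\bar U_t-\tilde X_t|^2}{\sigma^2},\qquad W:=\sum_tW_t .$$
For large $C_0$,
$$\mathbb Ee^{8W}\le\det(\mathrm I-32\Gamma/\sigma^2)^{-D/2}\le2^D.\tag{12}$$

Let $\theta\in(0,1)$. The $\theta$th power of the right-hand side of (11) is convex in $U$. Its conditional mean therefore increases if the conditional covariance of $U$ is raised to $\sigma^2\mathrm I$. By subadditivity of $x\mapsto x^\theta$ and (10),
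$$\bar{\mathcal M}^\theta\le1+\sum_{S\ne\emptyset}\prod_i2\varepsilon^\theta(1-\theta)^{-D/2}d_i^{-\theta D/2}\exp\frac{W_{t_i}}{2(1-\theta)} .\tag{13}$$
Given $t_{i-1}$, each value of $d_i$ arises from at most two values of $t_i$. Without the exponential factors, the sets of size $j$ thus contribute at most $\rho_\theta^j$ to (13), where
$$\rho_\theta:=4\varepsilon^\theta(1-\theta)^{-D/2}\sum_{d=1}^bd^{-\theta D/2}.$$

**Step 5: Case 2 with $D\ge3$.** Take $\theta=3/4$. For large $C_1$,
$$\rho_\theta\le C2^D(2C_0/C_1)^{3D/4}\le2^{-D}.$$
By (13), $\bar{\mathcal M}^2\le(1+2\rho_\theta e^{2W})^4$. This has expectation at most $C$ by (12).

**Step 6: Case 2 with $D\le2$.** Put $\delta:=(2C_0)^D/C_1$, which we take to be at most one. Then $\varepsilon\le\delta(bl)^{-1/2}$ if $D=1$, and $\varepsilon\le\delta l^{-2}$ if $D=2$.

Take $\theta=1-1/l$. Since $b^{1/l}$ and $l^{1/l}$ are bounded, $\rho_\theta\le C\delta^{3/4}$ in both dimensions. On the event $\mathcal G:=\{\max_tW_t\le1/l\}$, each exponential factor in (13) is at most $e^{1/2}$. Hence $\bar{\mathcal M}\le C$ on $\mathcal G$ if $\delta$ is small.

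Gaussian tail bounds give $\mathbb P(\mathcal G^c)\le Cb\exp(-cC_0^2b/l)$. Now apply (13) with $\theta=1/2$, using $d_i\ge1$ and $\varepsilon^{1/2}\le C/l$. This gives
$$\bar{\mathcal M}^{1/2}\le\prod_t\big(1+4\varepsilon^{1/2}e^{W_t}\big)\le\exp(Cb/l+W).$$
By (12) and the Cauchy–Schwarz inequality,
$$\mathbb E[\bar{\mathcal M}^2;\ \mathcal G^c]\le C\sqrt b\,\exp\{(C-cC_0^2)b/l\}.$$
Here $c$ and $C$ do not depend on $C_0$ or $C_1$. Choose first $C_0$ so that this expression is bounded in $b$, and then $C_1$ so that $\delta$ is small. ∎

### C.2. Proof of Proposition 4.1

*Proof.* Let $b$, $\sigma$ and $A$ be as in either case of Lemma C.1.

**Splitting $f_a$.** Put $v:=Q^{-1}a$. For $j\ge0$, define
$$v^j_t:=(1-|t-jb|/b)_+\,v_t,\qquad B_j:=\{t\in[T]:|t-jb|<b\}.$$
Then $v=\sum_jv^j$, and $v^j$ is supported on $B_j$. At each time, the squares of the tent weights sum to at most one, and the squares of their increments sum to at most $2/b^2$. Hence
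$$\sum_j(v^j)^\top Qv^j\le2v^\top Qv+4|v|^2/b^2\le(2+4\kappa/b^2)\operatorname{var}(f_a).\tag{14}$$

**One block.** Fix $B=B_j$ and let $\psi(x):=(Q_Bv^j_B)\cdot x$. Consider first the model with target $\mu$. By Lemma C.1, the map
$$g(X)-\mathbb E[g(X)\mid O]\ \longmapsto\ \operatorname{cov}_\mu(\psi,g)$$
is a well-defined bounded linear functional. The Riesz representation theorem gives a function $H(X,O)$ with
$$\mathbb E[H\mid O]=0,\qquad\mathbb E[H\mid X]=\psi(X),\qquad\mathbb EH^2\le A\,(v^j)^\top Qv^j .$$

Return to the target $\pi_T$. For $t\in B$, subtract $\mathbb E[X_t\mid X_{B^c}]$ from $X_t$, from $U_t$ and from every $Z_t^i$. The shifted variables follow the model with target $\mu$ and are independent of $(X_{B^c},O_{B^c})$. Let $H_j$ be $H$ evaluated at them. Then
$$\mathbb E[H_j\mid O,X_{B_j^c}]=0,\qquad\mathbb E[H_j\mid X]=(Qv^j)\cdot X .$$

**Combining the blocks.** If $|i-j|\ge2$, then $B_i$ and $B_j$ neither overlap nor touch. So $H_i$ is a function of $(O,X_{B_j^c})$, and $\mathbb EH_iH_j=0$.

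The sum $H_+:=\sum_jH_j$ therefore satisfies $\mathbb EH_+^2\le2\sum_j\mathbb EH_j^2$. It also satisfies $\mathbb E[H_+\mid O]=0$ and $\mathbb E[H_+\mid X]=f_a(X)$. By (14),
$$\begin{aligned}\operatorname{cov}(f_a,g)^2&=\big(\mathbb E[H_+\{g(X)-\mathbb E[g(X)\mid O]\}]\big)^2\\&\le4A(1+2\kappa/b^2)\operatorname{var}(f_a)\,\mathcal E(g).\end{aligned}\tag{15}$$

**Choice of $b$.** Write $s:=s_D(N)$. There is an absolute constant $c_2>0$ such that every positive integer $b\le c_2\sqrt s$ meets the condition on $n$ in Case 2 of Lemma C.1.

If $c_2\sqrt s\ge1$, take $b:=\lfloor\min(L,c_2\sqrt s)\rfloor$. Since $\kappa\le L^2$, (15) gives (3).

Otherwise $s\le C$, which implies $s\le C\min\{1,(\log n)/D\}$. Case 1 then gives $A\le C/s$. Since $\kappa\ge1/3$, (15) again gives (3). ∎

### C.3. Proof of Proposition 4.2

*Proof.* Include $\Pi$ in $O$. The proof of Lemma 2.1 is unchanged, with $\mathcal E=\mathbb E\,\mathcal E_\Pi$, where $\mathcal E_\Pi$ is the form for a fixed projection.

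We let $\Pi$ act at each time. Given $\Pi$, the path $\Pi X$ follows A2 in dimension $d$, with the same $\kappa$, and is independent of $X-\Pi X$. Also $\mathbb E\Pi=(d/D)\mathrm I_D$.

By Proposition 3.3 and the trivial bound by the variance,
$$\mathcal E(f_a)\le\min\{\kappa,Cs_d(N)\}\,\mathbb E|\Pi a|^2=\frac dD\min\{\kappa,Cs_d(N)\}\,|a|^2 .$$
The lower bound follows from (2) and $\tau(P^\star_{\sigma,d})\ge1$.

For the upper bound, take $\sigma$ from Proposition 4.1 in dimension $d$, and put $A:=C\{1+\kappa/s_d(N)\}$. Applying (3) conditionally on $X-\Pi X$ gives, for each fixed $\Pi$,
$$\operatorname{cov}(f_{\Pi a},g)^2\le A\operatorname{var}(f_{\Pi a})\,\mathcal E_\Pi(g).$$
Averaging over $\Pi$, we have $f_a=(D/d)\,\mathbb Ef_{\Pi a}$ and $\mathbb E\operatorname{var}(f_{\Pi a})=(d/D)\operatorname{var}(f_a)$. By the Cauchy–Schwarz inequality,
$$\operatorname{cov}(f_a,g)^2\le\frac Dd\,A\operatorname{var}(f_a)\,\mathcal E(g).$$
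Part 2 of Lemma 2.1 completes the proof. ∎
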